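# ON THE THEOREM OF ARROW-BARANKIN-BLACKWELL FOR NONCLOSED CONES AND FINER TOPOLOGIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a real Hausdorff locally convex space and $C\subset X$ a convex cone with a bounded base, not assumed closed. We give a separation condition on $C$ which is necessary and sufficient for the positive proper efficient points of every weakly compact convex set to be dense in its efficient points. Closed cones satisfy it, and for barrelled $X$ it is equivalent to $(\operatorname{cl}C\setminus C)+(C\setminus\{0\})\subset\operatorname{int}C$. Under this condition the approximation can be made uniform on any Banach disk of $X^*$. Hence density holds in the strong topology $\beta(X,X^*)$ when $X^*$ is quasi-complete for its Mackey topology. For density in the weak topology, the same condition is necessary and sufficient whether or not the base is bounded.

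**Keywords** Positive proper efficient point, Nonclosed convex cone, Banach disk, Strong topology.

**MR Subject Classification** 52A07, 46A55, 90C29.

In 1953, Arrow, Barankin and Blackwell [1] showed that each efficient point of a compact convex set in $R^n$, ordered by $R^n_+$, is a limit of minimizers of strictly positive functionals. Jahn [2] and Petschke [3] obtained this for weakly compact convex sets in a normed space ordered by a closed cone with a bounded base. In 1994, Fu [4] carried their result over to locally convex spaces. He later proved [5] that for compact convex sets any closed cone with a base will do; this also gives weak density for weakly compact convex sets. Gong [6] obtained norm density under a condition on the point to be approximated. Ng and Zheng [7] treated quasi-Bishop-Phelps cones, and also the weak* setting in the dual of a normed space. Recently, Daniilidis, De Bernardi and Miglierina [8] showed that norm density can fail for the cone $\ell^2_+$, which has no bounded base.

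Two features of the theorem in [4] remain to be examined. The cone is required to be closed, and the conclusion gives at best density in the Mackey topology. We ask which convex cones satisfy the theorem, and whether a finer topology can be used. Theorems 1 and 2 answer the first question for all cones with a bounded base; to our knowledge the answer is new even in $R^n$. Theorem 2 also answers the second affirmatively. No novelty is claimed for its special case of weak* closed cones in a dual Banach space, the setting of [7].

Instead of the enlarged cones of [4], we use a variational argument in a space of functionals, an idea going back to Phelps [9] and to Brøndsted and Rockafellar [10]. The weights in Lemma 3 are borrowed from polyhedral renorming, see Fonf [11].

We begin with the notation.

Throughout, $X$ is a real Hausdorff locally convex space with dual $X^*$, and $C$ is a convex cone containing $0$. Put
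$$C^*=\{f\in X^*:f\ge0\text{ on }C\},\qquad C^\#=\{f\in X^*:f>0\text{ on }C\setminus\{0\}\}.$$
For $A\subset X$, the efficient points and the positive proper efficient points form the sets
$$E(A,C)=\{x\in A:A\cap(x-C)=\{x\}\},$$
$$PS(A)=\{x\in A:f(x)=\min f(A)\text{ for some }f\in C^\#\}.$$
A *base* of $C$ is a nonempty convex set $B$ with $0\notin\operatorname{cl}B$ and $C=\{\lambda b:\lambda\ge0,\ b\in B\}$. If $C$ has a base, then $C^\#\ne\emptyset$. The algebraic interior of $C$ is denoted by $\operatorname{core}C$.

We call the points of $\operatorname{cl}C\setminus C$ *missing points*, and consider the following conditions.

**(S)** For every nonempty weakly compact convex set $Q$ disjoint from $C$, there is $f\in C^\#$ with $f\le0$ on $Q$.

**(S₂)** The same holds for all such $Q$ of dimension at most $2$.

**(F)** $\operatorname{core}C\ne\emptyset$, and every nonzero linear functional $g$ such that $g\ge0$ on $C$ and $g(u)\le0$ for some missing point $u$ belongs to $C^\#$. Here $g$ is not assumed continuous.

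We say that $X^*$ is *Mackey quasi-complete* if it is quasi-complete for $\tau(X^*,X)$. This holds if $X$ is barrelled, or if $X$ is the dual of a Fréchet space with the weak* topology.

**Theorem 1.** *Let $C$ be a convex cone with a base.*

(i) *If $C$ is closed or satisfies* (F)*, then it satisfies* (S).

(ii) *If $X^*$ is Mackey quasi-complete and $C$ satisfies* (S₂)*, then $C$ is closed or satisfies* (F).

(iii) *If $X$ is barrelled, then each of* (S) *and* (S₂) *is equivalent to*
$$(\operatorname{cl}C\setminus C)+(C\setminus\{0\})\subset\operatorname{int}C.\tag{1}$$

**Proof.** (i) Let $Q$ be as in (S). If $Q\cap\operatorname{cl}C=\emptyset$, there is $g\in C^*$ with $\max g(Q)<0$. Take $f=g+\delta f_0$, with $f_0\in C^\#$ and $\delta>0$ small.

Otherwise $Q$ contains a missing point $u$, and so (F) holds. Since $\operatorname{core}C\neq\emptyset$, algebraic separation gives a nonzero linear $g$ with $g\ge0$ on $C$ and $g\le0$ on $Q$. Then $g(u)\le0$, so $g\in C^\#$.

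(ii) Assume that $C$ is not closed. We first show that
$$u+c\in\operatorname{core}C\quad\text{for every missing }u\text{ and every }c\in C\setminus\{0\}.\tag{2}$$
If this fails, convexity gives $e\in X$ with $u+c+te\notin C$ for $0<t\le1$. Let
$$Q=\{u+sc+te:s\ge0,\ s^2\le t\le1\}.$$
This compact convex set has dimension at most $2$. It is disjoint from $C$. Indeed, $t=0$ gives only the point $u$, and if a point with $t>0$ were in $C$, adding $(1-s)c$ would give $u+c+te\in C$.

Take $f$ from (S₂). Since $u\in\operatorname{cl}C$, we have $f(u)\ge0$. Hence $sf(c)+s^2f(e)\le0$ for $0<s\le1$, which contradicts $f(c)>0$. This proves (2), and in particular $\operatorname{core}C\neq\emptyset$.

Next let $g\neq0$ be linear, with $g\ge0$ on $C$ and $g(u)\le0$ for a missing point $u$. Then $g>0$ on $\operatorname{core}C$. By (2), $g(u)+tg(c)>0$ for all $t>0$ and $c\in C\setminus\{0\}$. Therefore
$$g(u)=0,\qquad g>0\ \text{ on }C\setminus\{0\}.\tag{3}$$

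It remains to show that $g$ is continuous. Fix $w\in\operatorname{core}C$; note that $w\ne0$, since $C$ is pointed. Let $G$ be the set of all linear functionals $g'$ with $g'\ge0$ on $C$, $g'(u)=0$ and $g'(w)=1$. It contains $g/g(w)$. For each $v\in X$ we have $w\pm\delta v\in C$ for some $\delta>0$, so $G$ is pointwise bounded. Thus $G$ is compact for pointwise convergence. Put $P=G\cap X^*$.

Given $v\in X$, choose $g_0\in G$ at which $g'\mapsto g'(v)$ attains its maximum $m$ over $G$. Let $v'=mw-v$. For small $\delta>0$ the segment $Q=[u,u+\delta v']$ does not contain $0$. As $g_0$ vanishes on $Q$, (3) applied to $g_0$ shows that $Q\cap C=\emptyset$.

By (S₂) there is $f\in C^\#$ with $f\le0$ on $Q$, and we may assume $f(w)=1$. Then $f(u)=0$ and $f(v')\le0$. Hence $f\in P$ and $f(v)\ge m$. So every $v\in X$ attains its supremum over $P$, and this supremum equals its maximum over $G$.

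The set $P$ is convex, closed and bounded in $(X^*,\tau(X^*,X))$, hence complete. James's theorem [12] states that a complete bounded convex subset of a Hausdorff locally convex space is weakly compact if every continuous linear functional attains its supremum on it. Consequently $P$ is $\sigma(X^*,X)$-compact. Now $P\subset G$ are pointwise compact convex sets with the same support function, so $P=G$. Thus $g\in X^*$, and $g\in C^\#$ by (3).

(iii) All three conditions hold when $C$ is closed, so assume that it is not.

Suppose (S₂) holds. The proof of (2) did not use completeness, and in a barrelled space $\operatorname{core}C\subset\operatorname{int}\operatorname{cl}C$. Applying (S₂) to $Q=\{u\}$ shows that no missing point $u$ is interior to $\operatorname{cl}C$. Hence $\operatorname{int}\operatorname{cl}C=\operatorname{int}C$, and (1) follows from (2).

Conversely, (1) implies (2), and therefore (3). It also gives $\operatorname{int}C\ne\emptyset$, so every linear functional nonnegative on $C$ is continuous. Thus (F) holds, and (S) and (S₂) follow from (i). ∎

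We now describe the topology in which density will be proved.

A *Banach disk* in $X^*$ is a nonempty $\sigma(X^*,X)$-bounded absolutely convex set $M$ whose linear span $X^*_M$ is complete under the gauge $\|\cdot\|_M$ of $M$. Write
$$p_M(x)=\sup_{g\in M}|g(x)|.$$
A sum of two Banach disks is a Banach disk, and so is every weak* compact absolutely convex set. By the uniform boundedness principle in $X_M^*$, the seminorm $p_M$ is bounded on bounded subsets of $X$.

We call a seminorm $q$ *countably attained* if there is a sequence $(k_n)$ in $X^*$ such that
$$q(x)=\max_{n\ge1}|k_n(x)|\quad\text{for every }x\in X,\tag{4}$$
the maximum being attained. For example, $(k_n)$ may be any weak* null sequence, equicontinuous or not. The maximum of two such seminorms is again one.

For a bounded base $B$, let $\mathcal T_B$ be the topology generated by all the seminorms $p_M$ and by those countably attained seminorms which are bounded on $B$. It contains the Mackey topology, hence the given topology of $X$, and is contained in $\beta(X,X^*)$. If $X^*$ is Mackey quasi-complete, every closed bounded absolutely convex subset of $X^*$ is a Banach disk, and so $\mathcal T_B=\beta(X,X^*)$.

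The first lemma is a standard fact.

**Lemma 1.** *Let $\ell_1,\dots,\ell_n$ be affine functions on a convex set $A$. If $y\in A$ minimizes $\max_i\ell_i$ on $A$, then $y$ minimizes some convex combination of the $\ell_i$ on $A$.*

**Proof.** Let $v=\max_i\ell_i(y)$. The open convex set
$$\{\xi\in R^n:\text{there is }a\in A\text{ with }\xi_i>\ell_i(a)\text{ for all }i\}$$
does not contain $(v,\dots,v)$. Separation gives $\lambda_i\ge0$ with sum $1$ such that $\sum\lambda_i\ell_i\ge v$ on $A$. On the other hand, $\sum\lambda_i\ell_i(y)\le v$. ∎

**Lemma 2.** *Let $A$ be weakly compact and convex with $0\in A$, let $M$ be a Banach disk, and let $\varepsilon>0$. Let $\varphi:A\to R$ be convex and weakly lower semicontinuous, with $\varphi(0)\le\min_A\varphi+\varepsilon$. Then there are $g\in X^*$ with $|g|\le p_M$ and a minimizer $y$ of $\varphi+g$ on $A$ such that $p_M(y)\le\varepsilon$.*

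**Proof.** Let $L=\sup_Ap_M<\infty$. On the Banach space $X^*_M$ define
$$h(g)=-\min_A(\varphi+g).$$
This function is $L$-Lipschitz. Moreover $h\ge-\varphi(0)$ and $h(0)\le-\varphi(0)+\varepsilon$, so $h(0)\le\inf h+\varepsilon$. Ekeland's variational principle [13] gives $g\in X_M^*$ with $\|g\|_M\le1$ and
$$h(g')\ge h(g)-\varepsilon\|g'-g\|_M\quad\text{for all }g'\in X^*_M.\tag{5}$$
In particular $|g|\le p_M$. Let $D$ be the set of minimizers of $\varphi+g$ on $A$. It is nonempty, convex and weakly compact.

Fix $m\in M$. For $t>0$ let $a_t$ minimize $\varphi+g+tm$ on $A$. By (5),
$$(\varphi+g)(a_t)+t\,m(a_t)\le\min_A(\varphi+g)+\varepsilon t.$$
It follows that
$$m(a_t)\le\varepsilon,\qquad(\varphi+g)(a_t)\le\min_A(\varphi+g)+t(\varepsilon+L).$$
A weak cluster point $a$ of $a_t$ as $t\to0$ therefore lies in $D$ and satisfies $m(a)\le\varepsilon$.

Since $D$ is weakly compact and convex and $M$ is convex, the minimax theorem [14] yields
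$$\min_{a\in D}\sup_{m\in M}m(a)=\sup_{m\in M}\min_{a\in D}m(a)\le\varepsilon.$$
As $M$ is symmetric, some $y\in D$ has $p_M(y)\le\varepsilon$. ∎

**Lemma 3.** *Let $C$ have a bounded base $B$, and let $A$ be weakly compact and convex with $A\cap(-\operatorname{cl}C)=\{0\}$. Let $M$ be a Banach disk and $q$ a countably attained seminorm bounded on $B$. Then for each $\varepsilon>0$ there is $y\in PS(A)$ with $p_M(y)\le\varepsilon$ and $q(y)\le3\varepsilon$.*

**Proof.** Put $r=1+\sup_B(p_M+2q)$. The closed convex set $(\varepsilon/r)\operatorname{cl}B$ lies in $\operatorname{cl}C\setminus\{0\}$, so it can be strictly separated from $-A$. Since $0\in A$, we can normalize the separating functional $f\in X^*$ so that
$$f\ge-\varepsilon\ \text{ on }A,\qquad f\ge r\ \text{ on }B.\tag{6}$$

With $k_n$ as in (4), define
$$\pi(x)=\max\Big\{\varepsilon,\ \sup_{n\ge1}\big(1+\tfrac1n\big)|k_n(x)|\Big\}.$$
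This function is finite, convex and weakly lower semicontinuous. Because the maximum in (4) is attained, $\pi>q$ everywhere.

The function $\varphi=f+\pi$ is nonnegative on $A$, and $\varphi(0)=\varepsilon$. Lemma 2 provides $g\in X^*$ with $|g|\le p_M$ and a minimizer $y$ of $f+g+\pi$ on $A$ with $p_M(y)\le\varepsilon$. Comparing $y$ with $0$, we obtain
$$q(y)\le\pi(y)\le\varepsilon-f(y)-g(y)\le3\varepsilon.$$

We must show that $y\in PS(A)$. Choose $N$ with $(1+1/N)q(y)<\pi(y)$, and let
$$\pi_N(x)=\max\Big\{\varepsilon,\ \max_{n\le N}\big(1+\tfrac1n\big)|k_n(x)|\Big\}.$$
Then
$$\pi_N\le\pi\le\max\{\pi_N,(1+1/N)q\}.$$
Both $\pi$ and $q$ are continuous on lines. Hence, for each $a\in A$, we have $\pi=\pi_N$ on an initial part of the segment $[y,a]$. By convexity, $y$ minimizes $f+g+\pi_N$ on $A$.

This last function is a maximum of finitely many affine functions. By Lemma 1, $y$ minimizes $f+g+k$ on $A$ for some $k$ in the convex hull of $0$ and the functionals $\pm(1+1/n)k_n$, $n\le N$. Thus $k\in X^*$ and $|k|\le2q$. By (6),
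$$f+g+k\ge r-p_M-2q\ge1\quad\text{on }B.$$
So $f+g+k\in C^\#$, and $y\in PS(A)$. ∎

We come to the main result.

**Theorem 2.** *Let $X$ be a real Hausdorff locally convex space and $C\subset X$ a convex cone with a base $B$. The following are equivalent.*

(a) *$C$ satisfies* (S).

(b) *For every nonempty weakly compact convex set $A$, the set $E(A,C)$ is contained in the weak closure of $PS(A)$.*

*If $B$ is bounded, they are also equivalent to:*

(c) *For every nonempty weakly compact convex set $A$,*
$$E(A,C)\subset\operatorname{cl}_{\mathcal T_B}PS(A).$$

*If $X^*$ is Mackey quasi-complete, then* (a) *holds exactly when $C$ is closed or satisfies* (F)*, and it suffices to check* (b) *on sets of dimension at most $3$. If in addition $B$ is bounded, the topology in* (c) *is $\beta(X,X^*)$.*

**Proof.** Assume (a), and let $x\in E(A,C)$. After a translation, $x=0$, so that $(-A)\cap C=\{0\}$. We distinguish two cases.

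*Case 1: $-A$ contains a nonzero point $u$ of $\operatorname{cl}C$.* Since $A$ is bounded, for small $\delta\in(0,1)$ the weakly compact convex set
$$Q=(1-\delta)u-\delta A$$
does not contain $0$. It is contained in $-A$, so it is disjoint from $C$. Take $f\in C^\#$ with $f\le0$ on $Q$. As $u\in Q\cap\operatorname{cl}C$, we have $f(u)=0$. It follows that $f\ge0$ on $A$, that is, $0\in PS(A)$.

*Case 2: $A\cap(-\operatorname{cl}C)=\{0\}$.* Suppose first that $B$ is bounded. Any finitely many of the seminorms defining $\mathcal T_B$ are dominated by a single $p_M+q$ as in Lemma 3. That lemma therefore gives $0\in\operatorname{cl}_{\mathcal T_B}PS(A)$.

For an arbitrary base, fix $f_0\in C^\#$. For a finite set $H\subset C^*$ containing $0$ and an integer $n\ge1$, let $y_{H,n}$ minimize $f_0+n\max_{g\in H}g$ on $A$. By Lemma 1, $y_{H,n}\in PS(A)$. Comparison with $0$ gives
$$g(y_{H,n})\le\frac1n\max_A(-f_0)\quad\text{for all }g\in H.$$
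The net $(y_{H,n})$ has a weak cluster point $z\in A$, and $g(z)\le0$ for all $g\in C^*$. Hence $z\in-\operatorname{cl}C$, and so $z=0$.

Thus (a) implies (b), and implies (c) when $B$ is bounded. Clearly (c) implies (b).

Now assume (b), and let $Q$ be as in (S). The set
$$A=\{-tz:0\le t\le1,\ z\in Q\}$$
is weakly compact and convex, and $0\in E(A,C)$. The complement of $-Q$ is a weak neighbourhood of $0$. It therefore contains a point $-tz\in PS(A)$, where $z\in Q$ and necessarily $t<1$.

Let $f\in C^\#$ be minimized on $A$ at this point. Then $tf(z)=\max f(-A)\ge0$. If this maximum were positive, $f(z)$ would exceed it, which is impossible because $z\in-A$. So the maximum is $0$, and $f\le0$ on $Q$. This proves (a).

In this argument $\dim A\le\dim Q+1$. Hence (b) for sets of dimension at most $3$ already implies (S₂). The remaining assertions follow from Theorem 1(i), (ii) and the description of $\mathcal T_B$. ∎

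By Theorem 1(i), Theorem 2 contains the theorem of [4]. For Banach spaces it takes the following form.

**Theorem 3.** *Let $X$ be a real Banach space and $C\subset X$ a convex cone with a bounded base.*

(i) *$PS(A)$ is norm dense in $E(A,C)$ for every nonempty weakly compact convex $A$ if and only if* (1) *holds.*

(ii) *Suppose that $C$ is closed and that $\|x\|=\max_n|k_n(x)|$ for all $x$, where the $k_n$ span a dense subspace $Y$ of $X^*$. Then each efficient point of a weakly compact convex set $A$ is a norm limit of minimizers on $A$ of functionals from $C^\#\cap Y$.*

**Proof.** Part (i) follows from Theorem 2 and Theorem 1(iii).

In (ii), the bounded base gives $\operatorname{int}C^*\ne\emptyset$, so $Y\cap\operatorname{int}C^*$ is dense in $C^*$. Therefore $C$ is $\sigma(X,Y)$-closed. For $f\in Y\cap\operatorname{int}C^*$, the set $B=\{c\in C:f(c)=1\}$ is norm bounded and is a base of $C$ in $(X,\sigma(X,Y))$. In that space $A$ is compact, and the norm is a countably attained seminorm bounded on $B$. Apply Theorem 2(c) there. ∎

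For instance, for closed cones with a bounded base in $c_0$, finitely supported functionals suffice. The following examples illustrate the hypotheses.

**Example 1.** In $R\times Z$, with $Z$ a Hilbert space, remove any family of open boundary rays from the cone $\{(t,z):t\ge\|z\|\}$. Nonzero points on different rays of this cone have their sum in its interior. So what remains is a convex cone satisfying (1), and norm density holds for it.

In contrast, let $C$ be a convex cone with closure $R^n_+$, where $n\ge3$. By (1), a facet containing one missing point has all its nonzero points missing. Any two facets share a nonzero point. Thus the theorem of Arrow, Barankin and Blackwell holds for $C$ only when $C=R^n_+$ or $C=\{0\}\cup\operatorname{int}R^n_+$.

**Example 2.** Density in $\beta(X,X^*)$ can fail without completeness. Let $Y$ be any incomplete normed space and $X=Y^*$, with the topology $\sigma(X,Y)$. The strong topology is then the norm topology. Choose $\psi$ in the completion of $Y$ but not in $Y$, and $c\in X$ with $\psi(c)=1$. Put
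$$C=R_+c,\qquad A=\{x:\|x\|\le1,\ \psi(x)=0\}.$$
The set $A$ is compact and convex, and $0\in E(A,C)$. No nonzero $f\in Y$ is a multiple of $\psi$. Hence such an $f$ has a negative minimum on $A$, attained only at points of norm one. So $0$ is at distance $1$ from $PS(A)$.

Taking for $Y$ the finitely supported sequences in $\ell^2$ shows also that Theorem 3(ii) has no analogue in $\ell^2$.

**Example 3.** Quasi-completeness cannot be omitted from Theorem 1(ii). Let $X=R\times c_{00}$, with the weak topology of its natural pairing with itself, and let
$$C=\{0\}\cup\{(t,z):t>\|z\|_1\}.$$
By Baire's theorem, every compact convex subset of $X$ lies in some $R\times R^n$. Separating there and extending the functional by zero proves (S). But the discontinuous functional $t-\sum_iz_i$ is nonnegative on $C$ and vanishes at the missing point $(1,e_1)$. So (F) fails.

Finally, the example of [8] shows that without a bounded base, (S) does not imply norm density. We have not determined which cones without a bounded base give norm density.

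**References**

[1] Arrow, K. J., Barankin, E. W. & Blackwell, D., Admissible points of convex sets, in Contributions to the Theory of Games, Vol. II, Princeton Univ. Press, 1953, 87-91.

[2] Jahn, J., *SIAM J. Control Optim.*, **26** (1988), 999-1005.

[3] Petschke, M., *SIAM J. Control Optim.*, **28** (1990), 395-401.

[4] Fu Wantao, On the theorem of Arrow-Barankin-Blackwell for weakly compact convex set, *Chin. Ann. of Math.*, **15B**:2 (1994), 173-180.

[5] Fu Wantao, On the density of proper efficient points, *Proc. Amer. Math. Soc.*, **124** (1996), 1213-1217.

[6] Gong, X. H., *J. Optim. Theory Appl.*, **86** (1995), 609-630.

[7] Ng, K. F. & Zheng, X. Y., On the density of positive proper efficient points in a normed space, *J. Optim. Theory Appl.*, **119** (2003), 105-122.

[8] Daniilidis, A., De Bernardi, C. A. & Miglierina, E., ABB theorems: results and limitations in infinite dimensions, arXiv:2407.10509.

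[9] Phelps, R. R., Weak* support points of convex sets in $E^*$, *Israel J. Math.*, **2** (1964), 177-182.

[10] Brøndsted, A. & Rockafellar, R. T., *Proc. Amer. Math. Soc.*, **16** (1965), 605-611.

[11] Fonf, V. P., Some properties of polyhedral Banach spaces, *Funct. Anal. Appl.*, **14** (1980), 323-324.

[12] James, R. C., Weakly compact sets, *Trans. Amer. Math. Soc.*, **113** (1964), 129-140.

[13] Ekeland, I., On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324-353.

[14] Fan, K., Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.*, **39** (1953), 42-47.
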